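# Locking, semismooth Newton and path-following methods for contact of a nearly incompressible half-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton methods for contact problems have been observed to slow down when the Poisson ratio $\nu$ approaches $1/2$ and the regularization parameter is large. We quantify this effect for an elastic half-plane, discretized by bilinear elements on a square mesh of size $h$ and pressed against a symmetric obstacle whose curvature lies between two positive constants. The discrete contact operator is computed explicitly, and for $\nu\ge 3/7$ it obeys a maximum principle. Locking acts on it like a surface tension. In the limit $\nu\to1/2$, $h^2=o(1-2\nu)$, the unregularized method started from a sufficiently wide contact interval of bounded length needs $(0.25\ldots+o(1))(1-2\nu)^{-1/2}+O(\log(1/h))$ iterations. The constant is an explicit integral, independent of load and obstacle. We also determine how the count depends on the regularization parameter, and prove that path-following reduces it to $O(\log^2(1/h))$.

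*MSC:* 49M15; 74M15; 65N30; 65K05

*Keywords:* Contact problems; Locking; Semismooth Newton methods; Active sets; Path-following; Wiener–Hopf factorization

## 1. Introduction

When an elastic body is pressed against a rigid obstacle, the contact zone is one of the unknowns. Semismooth Newton (SSN) methods, or equivalently primal–dual active set strategies [5,8], find it by solving one linear elasticity problem for each of a sequence of guesses. Their cost is governed by the length of this sequence.

Stadler [12] applies such methods to a regularized Signorini problem with parameter $\gamma$. For $\gamma=10^{10}$, his Table 1 lists 7, 8, 12 and 29 iterations at $\nu=0.4$, $0.49$, $0.499$ and $0.4999$, while for small $\gamma$ the counts hardly change. He suggests continuation in $\gamma$ for the slow cases. He also observes that the active sets shrink monotonically, although elasticity has no general maximum principle. We ask what law lies behind these counts, and whether path-following provably changes it.

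We answer both questions for a half-plane with bilinear elements on a square mesh and a symmetric obstacle with curvature between two positive constants. For the exact half-plane, $\nu$ enters the contact operator only through the factor $1/(1-\nu)$, so any slowdown must come from the discretization. We show that below the length $hL$, where

$$L=\sqrt{\frac{1-\nu}{6(1-2\nu)}},$$

the discrete surface responds like a taut string. Let $L\to\infty$ and $hL\to0$, and start the unregularized method from a sufficiently wide interval. It then releases the last $(c_*+o(1))L$ superfluous nodes on each side one at a time, where $c_*\approx0.872$. Thus the solver still suffers from locking on meshes so fine that the contact operator is accurate at every fixed wavelength. Path-following replaces this cost by a product of two logarithms.

The closest earlier work is that of Papadopoulos and Hintermüller [11]. They prove that active sets peel off layer by layer for obstacle problems. For Signorini problems (with $\nu=0.3$ in the elastic case) they find no peeling, and observe logarithmic growth of the count in $1/h$. In our setting we prove a logarithmic bound for fixed $\nu\ge3/7$, and show that peeling does occur near incompressibility. Monotone convergence under an M-matrix hypothesis is known [5,6]; the new point here is that the condensed elasticity operator has this sign structure. The path-following framework is due to Hintermüller and Kunisch [7]. The effect of locking on accuracy is classical [1], see [10] for contact problems. We know of no earlier estimate of its effect on the number of active set iterations.

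The paper is organized as follows. Section 2 gives the discrete contact operator, and Section 3 the SSN method and its global convergence. Section 4 contains the iteration counts, without and with path-following. Section 5 compares them with the data in [12]. The longer proofs are in the appendices.

## 2. Problem statement

Let $\Omega=\mathbb R\times(0,\infty)$ be in plane strain, with

$$a(\boldsymbol y,\boldsymbol y)=\int_\Omega\lambda(\operatorname{div}\boldsymbol y)^2+2\mu|\boldsymbol\epsilon(\boldsymbol y)|^2\,dx .$$

We choose units with $\mu=1$ and assume throughout that $3/7\le\nu<1/2$. Then

$$p:=\lambda+2=\frac{2(1-\nu)}{1-2\nu}\ge8,\qquad L=\sqrt{p/12}.$$

We use continuous bilinear elements on the square mesh of size $h$, with exact integration. Let $u_j$ be the outward normal displacement at the node $(jh,0)$. The infimum of $a(\boldsymbol y,\boldsymbol y)$ over all other degrees of freedom has the form $\frac1{2\pi}\int_{-\pi}^{\pi}\Lambda(\theta)|\hat u(\theta)|^2d\theta$, where $\hat u=\sum u_je^{-ij\theta}$ and $\Lambda$ does not depend on $h$. We use the same letter for a symbol and its convolution operator. Put

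$$K=2-2\cos\theta,\quad M=1-\frac K6,\quad t=\frac K{12M}\in[0,1],\quad s=\sqrt{1+pt},\quad r=\sqrt{1+t/p}.$$

**Theorem 1.** *The discrete contact operator is*

$$\Lambda=\sqrt{KM}\,Q(t),\qquad Q(t)=\frac{(p+1)t}{s}+\frac{4(p-1)(1-t)}{p(s+r)}.\tag{1}$$

*Uniformly for $3/7\le\nu<1/2$ and $|\theta|\le\pi$,*

$$\Lambda=\frac{|\theta|}{1-\nu}\bigl(1+O(L|\theta|)\bigr),\qquad|\Lambda-LK|\le\frac4L.\tag{2}$$

*Moreover, for these $\nu$ we have $\Lambda=2\sum_{j\ge1}\bar J_j(1-\cos j\theta)$ with all $\bar J_j>0$.*

The proof is in Appendix A. By the first estimate in (2), waves much longer than $hL$ see the exact half-plane. By the second, much shorter waves see the three-point Laplacian of a string with tension $hL$.

## 3. The regularized problems and monotone convergence of the SSN method

For $\gamma\in(0,\infty]$ let $g=h\gamma$ and

$$\Lambda_g=\Bigl(\frac1\Lambda+\frac1g\Bigr)^{-1},\qquad G_j=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos j\theta-1}{\Lambda_g(\theta)}\,d\theta .$$

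A bar marks quantities belonging to $g=\infty$. For finite $g$ we have $\Lambda_g=g-g^2/(g+\Lambda)$, and a Neumann series shows that $1/(g+\Lambda)$ has positive Fourier coefficients. Hence for every $g$

$$(\Lambda_gv)_j=\sum_{k\ne j}J_{|j-k|}(v_j-v_k)\quad\text{with all }J_k>0 .$$

The kernel $G\le0$ satisfies $\Lambda_gG=\delta_0$, has bounded increments, and tends to $-\infty$ logarithmically.

Let $d$ be the gap function and $d_j=d(jh)$. As in Hertz's problem, the total load $P>0$ is prescribed and a rigid translation is unknown. Finitely supported compressive nodal forces $f$ produce the displacement $u=\text{const}-\bar G*f$. The regularization of [12], with zero shift and nodal quadrature, is $f=g\max(0,u-d)$. With $w=d-u+f/g$ it becomes

$$w=d+G*f+\text{const},\qquad\sum_jf_j=P,\qquad f\ge0,\quad w\ge0,\quad f_jw_j=0.\tag{$\mathscr P_\gamma$}$$

For $\gamma=\infty$ this is the discrete Signorini problem.

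Convolution with $G$ is positive definite on finitely supported sequences of sum zero. So $(\mathscr P_\gamma)$ has at most one solution. For the same reason, each finite nonempty $A\subset\mathbb Z$ determines exactly one pair $(f^A,w^A)$ that satisfies the first two equations with $w^A=0$ on $A$ and $f^A=0$ off $A$.

**Algorithm (SSN).**

1. Choose a finite nonempty set $\mathscr A^1$ and put $k:=1$.
2. Compute $(f^A,w^A)$ for $A=\mathscr A^k$.
3. Put $\mathscr A^{k+1}=\{j:f^A_j>0\}\cup\{j:w^A_j<0\}$.
4. Stop if $\mathscr A^{k+1}=\mathscr A^k$. Otherwise increase $k$ and return to Step 2.

We denote by $N$ the number of times Step 2 is executed.

**Lemma 2.** *Let $\phi$ be finitely supported with $\sum\phi_j\le0$, let $v=G*\phi+\mathrm{const}$, and let $A\neq\emptyset$. If $v\ge0$ on $A$ and $\phi\ge0$ off $A$, then $v\ge0$. Unless $v\equiv0$, we have $\phi_j<0$ at every zero $j$ of $v$.*

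*Proof.* Fix $j_0\in A$ and $\varepsilon>0$. Since $v$ is bounded below, $v^\varepsilon=v-\varepsilon G_{\cdot-j_0}$ tends to infinity and attains its minimum. At a minimum point $\Lambda_gv^\varepsilon<0$, so that point lies in $A$. Thus $v^\varepsilon\ge0$, and we let $\varepsilon\to0$. At a zero of $v$ we have $\phi_j=-\sum_{k\ne j}J_{|j-k|}v_k$. ∎

Applying the lemma to $w^A-w^B$ gives the comparison principle

$$A\subset B,\quad w^A\ge0\quad\Longrightarrow\quad f^A\le f^B\ \text{ on }A.\tag{3}$$

The M-matrix argument of [5] now gives global convergence.

**Theorem 3.** *Let $3/7\le\nu<1/2$, $0<\gamma\le\infty$, and $d(x)/\log|x|\to\infty$ as $|x|\to\infty$. For every $\mathscr A^1$ we have $w^{\mathscr A^k}\ge0$ and $\mathscr A^{k+1}\subset\mathscr A^k$ for $k\ge2$. Algorithm (SSN) stops at the solution of $(\mathscr P_\gamma)$.*

*Proof.* The sets are nonempty because $P>0$, and finite by the growth of $d$. Let $A$ and $A'$ be consecutive sets. We have $w^{A'}-w^A\ge0$ on $A'$ and $f^{A'}-f^A\ge0$ off $A'$, so $w^{A'}\ge w^A$ by Lemma 2. Since $w^A\ge0$ off $A'$, it follows that $w^{A'}\ge0$. Hence the next set is contained in $A'$. When two consecutive sets agree, all conditions in $(\mathscr P_\gamma)$ hold. ∎

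## 4. The number of iterations

From now on we assume that

$$d\in C^2(\mathbb R)\text{ is even},\qquad0<\inf d''\le\sup d''<\infty.\tag{H}$$

The positive constants $c$, $C$, $\varepsilon_0$ depend only on $P$ and the two bounds in (H). The sign $\asymp$ denotes two-sided bounds with such constants. Let $I_n=\{-n,\dots,n\}$. Initializing with a rigid translation of the body gives a set $\mathscr A^1$ of this form.

The parameter $\gamma$ enters through the numbers $\omega\in[0,1)$ and $X$ defined by

$$L(1-\omega)^2=g\omega,\qquad X=L(1-\omega),$$

with $\omega=0$ for $g=\infty$. Distinguishing $\omega\le1/2$ from $\omega>1/2$ shows that

$$\tfrac12\min\bigl(L,\sqrt{gL}\bigr)\le X\le\min\bigl(L,\sqrt{gL}\bigr).\tag{4}$$

### 4.1. Fixed regularization parameter

We begin with a bound that needs no passage to a limit.

**Theorem 4.** *Assume (H), $3/7\le\nu<1/2$, $hL\le\varepsilon_0$ and $\gamma hL\ge1$. The final active set is an interval $I_{n_*}$ with $n_*=n_*(\gamma)\asymp1/h$. If $\mathscr A^1=I_{n_0}$ with $n_0\ge n_*$, then*

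$$N\le C\bigl(\log n_0+(1-\omega)\min(n_0-n_*,L)\bigr).$$

For fixed $\nu$ and $n_0=O(1/h)$ this is $O(\log(1/h))$. Our main result gives the leading term as $\nu\to1/2$. Define

$$F(x)=\frac{x}{\sqrt{1+x^2}}+\frac4{x\,(1+\sqrt{1+x^2})}>1,\qquad\frac1{c_*}=\frac1\pi\int_0^\infty\log F(x)\,dx .$$

Numerically, $c_*\approx0.872$. Let $q=\log X/\log(1/\omega)$, with $q=0$ for $\gamma=\infty$.

**Theorem 5.** *Fix $P$ and $d$ satisfying (H). Consider a sequence of parameters $(\nu,h,\gamma)$, with $\gamma=\infty$ allowed, such that*

$$L\to\infty,\qquad hL\to0,\qquad\gamma hL\to\infty.\tag{5}$$

*Let $\mathscr A^1=I_{n_0}$ with $n_0\ge n_*+c_*L$. Then for every $\varepsilon\in(0,1)$, eventually*

$$\frac{(1-\varepsilon)\,c_*L}{1+\lfloor(1+\varepsilon)q\rfloor}\ \le\ N\ \le\ \frac{(1+\varepsilon)\,c_*L}{1+\lfloor(1-\varepsilon)q\rfloor}+C\log n_0 .$$

*In particular, for $\gamma=\infty$,*

$$N=\frac{c_*+o(1)}{\sqrt{12(1-2\nu)}}+O(\log n_0).$$

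Both theorems are proved in Appendix C. The denominators in Theorem 5 are the numbers of nodes released per iteration at each end during the slow phase. For $\gamma=\infty$ this number is one. If $h\gamma=o(L)$, then $q\to\infty$ and the leading term is asymptotic to

$$\frac{2c_*\sqrt{\gamma hL}}{\log(\gamma hL)}.$$

So the leading term grows with $\gamma$ and saturates at $c_*L$. For $\gamma=\infty$, condition (5) allows $h$ to tend to zero arbitrarily fast. Mesh refinement therefore cannot remove this term.

### 4.2. Path-following

The slow phase can be avoided by entering it with a small $\gamma$ and increasing $\gamma$ as the active set shrinks.

**Algorithm (PF).**

1. Solve $(\mathscr P_\gamma)$ by (SSN) for $\gamma=\gamma^0:=1/(hL)$.
2. While $\gamma<L/h$, double $\gamma$ and run (SSN) from the last active set.
3. Run (SSN) with $\gamma=\infty$ from the last active set.

**Theorem 6.** *Assume (H), $3/7\le\nu<1/2$ and $hL\le\varepsilon_0$. Let $1/(hL)\le\gamma'<\gamma\le\infty$. Started from the final active set for $\gamma'$, Algorithm (SSN) solves $(\mathscr P_\gamma)$ with*

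$$N\le C\min\Bigl(\sqrt{\gamma/\gamma'},\ 1+\sqrt{L/(h\gamma')}\Bigr)\log(1/h).$$

*Consequently, (PF) started from $I_{n_0}$ with $n_0\ge n_*(\gamma^0)$ solves the discrete Signorini problem exactly with at most*

$$C\bigl(\log n_0+\log(1+L)\log(1/h)\bigr)$$

*linear solves in total.*

The proof is in Appendix D. The first estimate applies to any increasing update within the stated range of $\gamma$, including the model-based updates of [7,12].

As an example, take $1-2\nu=h$ and a sufficiently wide initial interval of fixed length. The direct method needs $(c_*+o(1))(12h)^{-1/2}$ solves, whereas (PF) needs $O(\log^2(1/h))$.

## 5. Comparison with numerical results

We report no new computations. Example 1 of [12] is a cantilever with $h=1/40$ and elements described as linear. It is not covered by our theorems, so the following comparison is only indicative.

| $\nu$ | 0.49 | 0.499 | 0.4999 |
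|---|---|---|---|
| Iterations in [12], $\gamma=10^{10}$ | 8 | 12 | 29 |
| $c_*L$ | 1.8 | 5.6 | 17.8 |
| $hL$ | 0.05 | 0.16 | 0.51 |

The term $c_*L$ accounts for most of the growth, even though $hL$ is not small in the last column. The agreement is poorer at intermediate $\gamma$. For $\nu=0.4999$ and $\gamma=10^6$, [12] reports 25 iterations, while $q\approx2.9$ would suggest a larger saving. Bounded bodies, other elements and three dimensions are not treated here.

## Appendix A. Proof of Theorem 1

**The symbol.** Take $h=1$ and $0<\theta\le\pi$. Write the Fourier transforms in $x_1$ as $\hat y_1=-iU$ and $\hat y_2=W$. These are piecewise linear in $x_2$. The one-dimensional mass, stiffness and derivative matrices have symbols $M$, $K$ and $i\sin\theta$. With $k=K/M=12t$ we have $\sin\theta/M=\sqrt{k(1-t)}$.

On one layer of elements, let $U,W$ denote midpoint values and $U',W'$ slopes. The mean square of a linear function on the layer is $|U|^2+|U'|^2/12$. So the energy of the layer, divided by $M$, is

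$$\mathcal E=s^2|U'|^2+pr^2|W'|^2+k\bigl(p|U|^2+|W|^2\bigr)+2\sqrt{k(1-t)}\operatorname{Re}\bigl((p-2)U\overline{W'}-W\overline{U'}\bigr).$$

For a midpoint expression one can complete squares exactly as in the continuum; compare [4]. Since $(s+pr)^2=p(s+r)^2+(p-1)^2(1-t)$, we may define

$$\cos\varphi=\frac{\sqrt p\,(s+r)}{s+pr},\qquad\sin\varphi=\frac{(p-1)\sqrt{1-t}}{s+pr},\qquad z=\sqrt{1-t}-s\sin\varphi,$$

$$Z(U,W)=\sqrt k\,\bigl(\sqrt p\cos\varphi\,(s|U|^2+r|W|^2)+2z\operatorname{Re}U\overline W\bigr).$$

Expansion shows that $\mathcal E$ plus the increment of $Z$ across the layer equals

$$\bigl|sU'+\sqrt k(\sqrt p\,U\cos\varphi-W\sin\varphi)\bigr|^2+\bigl|\sqrt p\,rW'+\sqrt k(\sqrt p\,U\sin\varphi+W\cos\varphi)\bigr|^2 .$$

Summing over the layers gives $\sum\mathcal E\ge Z(U(0),W(0))$.

The squares vanish when $(U',W')^\top=-H(U,W)^\top$ for a real matrix $H$ with positive trace and determinant. The nodal values are then propagated by $(I+H/2)^{-1}(I-H/2)$, which has spectral radius less than one. So equality is attained for all boundary values. Minimizing over $U(0)$ yields

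$$\Lambda=\sqrt{KM}\;\frac{psr\cos^2\varphi-z^2}{\sqrt p\,s\cos\varphi}.$$

Multiply numerator and denominator by $s+pr$. The denominator becomes $ps(s+r)$, and the numerator becomes

$$(psr-1+t)(s+pr)-(p-1)(p-3)(1-t)s=p(p+1)t(s+r)+4(p-1)(1-t)s .$$

This proves (1).

**Estimates.** Put $x=\sqrt{pt}=L\sqrt{K/M}\asymp L|\theta|$. Then $\Lambda/(LK)=Q/x$ and $\Lambda-LK=Mx(Q-x)/L$. Moreover,

$$x(Q-x)=-\frac{x^2}{s(s+x)}+\frac{tx}s+\frac{4(p-1)(1-t)x}{p(s+r)}\in\bigl[-\tfrac12,4\bigr],$$

which gives the second estimate in (2). Considering $x\le1$ and $x\ge1$ separately gives $Q\asymp1+x$. Therefore

$$\Lambda\asymp|\theta|+L\theta^2,\qquad\Bigl|\log\frac\Lambda{LK}\Bigr|\le C\log\Bigl(1+\frac1{L^2\theta^2}\Bigr).\tag{A.1}$$

For a function $\psi$ that is smooth on the circle away from $0$, write $\psi\prec m$ if $|\theta^n\psi^{(n)}|\le C_nm$ for all $n\ge0$, with absolute constants. The positive functions with $\psi\prec\psi$ are closed under sums, products and real powers. They include $K,M,t,s,r$. It follows that $Q\prec1+x$ and $\Lambda\prec\Lambda$. Next, $Q(0)=1/(1-\nu)$ and

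$$\frac12-\frac{1-t}{s+r}=\frac1{2(s+r)}\Bigl(2t+\frac{x^2}{1+s}+\frac t{p(1+r)}\Bigr),$$

so $Q-Q(0)\prec x$. Since $\sqrt M-1\prec\theta^2$, we obtain

$$\Lambda-\frac{\sqrt K}{1-\nu}\prec L\theta^2.\tag{A.2}$$

This contains the first estimate in (2).

**The sign of $\bar J_1$.** We have $\frac{p-1}p(s+r)'\le\frac p{2s}$ and $p(1-t)=p+1-s^2$. Using $r\ge1$ and then $(1+s)^2\ge4s$, we find

$$Q'\ge(p+1)\Bigl(\frac{1+s^2}{2s^3}-\frac2{s(1+s)^2}\Bigr)-\frac{4+2s}{(1+s)^2}\ge\frac{3(p+1)}{8s}-\frac2s>0 .$$

For $0<\theta<\pi/2$, both $t$ and $KM=\frac23(2-\cos\theta-\cos^2\theta)$ are larger at $\pi-\theta$ than at $\theta$. Hence

$$\bar J_1=\frac1\pi\int_0^{\pi/2}\bigl(\Lambda(\pi-\theta)-\Lambda(\theta)\bigr)\cos\theta\,d\theta>0 .$$

**The sign of $\bar J_j$ for $j\ge2$.** The second term of $Q$ equals $4(1-t)(s-r)/((p+1)t)$. Thus $Q(t)/\sqrt t$ is analytic off $[-p,0]$ and bounded at infinity, with at most inverse square root singularities. Cauchy's formula gives

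$$\frac{Q(t)}{\sqrt t}=\text{const}+\frac1\pi\int_0^p\frac{m(\tau)\,d\tau}{\sqrt\tau\,(t+\tau)},\qquad
m(\tau)=\begin{cases}\dfrac{4(p-1)(1+\tau)}{p(s+r)}-\dfrac{(p+1)\tau}s,&\tau<1/p,\\[2ex]\dfrac{4(1+\tau)r}{(p+1)\tau},&\tau>1/p,\end{cases}$$

where now $s=\sqrt{1-p\tau}$ and $r=\sqrt{1-\tau/p}$.

To obtain $\Lambda$, multiply by $\sqrt{12}\,Mt=K/\sqrt{12}$ and use

$$\frac{Mt}{t+\tau}=M-\frac{\tau M^2}{K/12+\tau M}.$$

The Fourier coefficients of $1/(K/12+\tau M)$ are

$$\sqrt{\frac3{\tau(1+\tau)}}\;\zeta^{|j|},\qquad\zeta=\frac{\sqrt{1+\tau}-\sqrt{3\tau}}{\sqrt{1+\tau}+\sqrt{3\tau}}.$$

For $j\ge2$, multiplication by $M^2$ replaces $\zeta^j$ by $\zeta^{j-2}(1+4\zeta+\zeta^2)^2/36$. Consequently

$$\bar J_j=\frac6\pi\int_0^p\frac{m(\tau)\,\zeta^{j-2}\,d\tau}{\sqrt{1+\tau}\,\bigl(\sqrt{1+\tau}+\sqrt{3\tau}\bigr)^4}.$$

We split this integral at $1/p$.

On $(0,1/p)$ the factor multiplying $m$ is positive and decreasing, and

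$$pm\ge m_0:=\frac{4(p-1)}{1+s}-\frac{(p+1)(1-s^2)}s .$$

Since $sm_0$ increases with $s$, the function $m_0$ changes sign once as $\tau$ grows, from positive to negative. Also

$$\frac p2\int_0^{1/p}m_0\,d\tau=4(p-1)(1-\log2)-\tfrac23(p+1)>0 .$$

So this part of the integral is positive.

In the variable $\zeta$, the part over $(1/p,p)$ is

$$\frac{2\sqrt3}{\pi(p+1)}\int_{\zeta(p)}^{\zeta(1/p)}\frac{r(1+\zeta)^2}{\sqrt\tau}\,\zeta^{j-2}\,d\zeta .$$

The weight $r(1+\zeta)^2/\sqrt\tau$ is positive and increasing in $\zeta$. Since $p\ge8$, we have $\zeta(1/p)\ge2-\sqrt3>|\zeta(p)|$. Pairing $\zeta$ with $-\zeta$ shows that this part is nonnegative.

Finally, $\Lambda$ is Lipschitz and $\Lambda(0)=0$, so its Fourier series has the stated form. ∎

## Appendix B. Forces near the ends of an active interval

Throughout this appendix $gL\ge1$. We put $n_1=\lceil C_1L\rceil$, with a sufficiently large absolute constant $C_1$.

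### B.1. Factorization

We use the Wiener–Hopf factorization for a nondegenerate symmetric random walk [3, Chapters XII and XVIII]. Applied to the walk with step probabilities proportional to $J_{|k|}$, it gives a constant $T>0$ and a probability distribution $(\chi_k)_{k\ge1}$, the law of the first strict ladder height, such that

$$\Lambda_g(\theta)=T\,|1-\chi(e^{i\theta})|^2,\qquad\chi(z)=\sum_{k\ge1}\chi_kz^k .$$

Put

$$\beta_i=\sum_{k>i}\chi_k,\qquad S_i=\sum_{0\le k<i}\beta_k,\qquad R_i=S_i/\beta_i .$$

Then $\beta_0=1$, the $\beta_i$ are positive and decreasing, and the $R_i$ increase.

**Lemma 7.**

(a) *We have $T\asymp L(1-\omega)^2$. For $i\ge L$, $\sqrt T\beta_i\asymp i^{-1/2}$ and $\sqrt TS_i\asymp i^{1/2}$.*

(b) *We have $R_i\le C(L+i)$ for all $i$, and $R_i\le Ci$ for $i\le c/(1-\omega)$. Also $\bar\beta_1\le C/L$.*

(c) *For $k\ge n_1$, $|\chi_k-\chi_{k+1}|\le C\chi_k/k$ and $\chi_k\le C\beta_{k-1}/k$.*

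(d) *Under (5), uniformly in any range $1\le i\le i_0$ with $i_0=o(L)$,*

$$\frac L{R_i}=(1+o(1))\Bigl(\frac{X\omega^i}{1-\omega^i}+\frac1{c_*}\Bigr).$$

*Proof.* The function $\beta(z)=\sum\beta_iz^i=(1-\chi(z))/(1-z)$ is a quotient of functions with positive real part in the disc. It is therefore outer [2], that is, $\log|\beta|$ is the Poisson integral of its boundary values. On the circle,

$$T|\beta|^2=\frac{\Lambda_g}K=\frac{L(1-\omega)^2}{|1-\omega z|^2}\,e^{l(\theta)},\qquad l=\log\frac\Lambda{LK}-\log\frac{g+\Lambda}{g+LK},\tag{B.1}$$

where the last term is absent for $g=\infty$. By (2) and (A.1),

$$e^l\asymp1+\frac1{L|\theta|}\asymp\Bigl|1+\frac1{L(1-z)}\Bigr| .$$

The function inside the modulus is outer too. Hence

$$T\beta(\varrho)^2\asymp\frac{L(1-\omega)^2}{(1-\omega\varrho)^2}\Bigl(1+\frac1{L(1-\varrho)}\Bigr),\qquad0\le\varrho<1.\tag{B.2}$$

Taking $\varrho=0$ gives the estimate for $T$. Since $X\ge c$ by (4), we also get $\sqrt T\beta(e^{-1/y})\asymp\sqrt y$ for $y\ge L$. Monotonicity of $\beta_i$ gives

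$$i\beta_i\le S_i\le e\,\beta(e^{-1/i}),\qquad\beta(e^{-1/y})\le S_i+(1+y)\beta_i.\tag{B.3}$$

The first chain yields the upper bounds in (a). The last inequality, with $y$ a large fixed multiple of $i$, then yields the lower bounds.

As $R_i$ increases, (a) implies $R_i\le C(L+i)$. For $y=1/(1-\omega)$, (B.2) and (B.3) give $cy\le i+2y\beta_i$. So $\beta_i$ is bounded below, and $R_i\le Ci$, for $i$ up to a small multiple of $y$.

Let $l_k$ be the Fourier coefficients of $l$. By (B.1) and $\beta(0)=1$,

$$\beta(z)=\frac{E(z)}{1-\omega z},\qquad E(z)=\sum_{k\ge0}E_kz^k=\exp\sum_{k\ge1}l_kz^k,$$

$$Ll_k=\frac1\pi\int_0^{\pi L}l(\xi/L)\cos(k\xi/L)\,d\xi .$$

The second logarithm in (B.1) lies between zero and the first. So $|l(\xi/L)|\le C\log(1+\xi^{-2})$ by (A.1), and $|l_k|\le C/L$. For $g=\infty$ we have $\beta_1=l_1$, which completes (b).

Under (5), formula (1) and the bound $|\Lambda-LK|/g\le4/(gL)$ show that $l(\xi/L)\to\log F(\xi)$. By dominated convergence, $Ll_k\to1/c_*$ uniformly for $1\le k\le i_0$. In the same range,

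$$|E_k-l_k|\le\sum_{m\ge2}\frac{(C/L)^mk^{m-1}}{m!}=o(1/L).$$

Therefore

$$\beta_i=\omega^i+\frac{1+o(1)}{c_*L}\,\frac{1-\omega^i}{1-\omega},\qquad S_i=(1+o(1))\frac{1-\omega^i}{1-\omega},$$

which proves (d).

For (c), note that

$$\Lambda-\Lambda_g=\frac{\Lambda^2}{g+\Lambda}\prec\min(\Lambda,L\Lambda^2)\le CL\theta^2 .$$

So (A.2) holds for $\Lambda_g$ as well. A function $\psi\prec|\theta|^m$ has Fourier coefficients $O(k^{-m-1})$: cut off smoothly at $|\theta|=1/k$ and integrate the outer part by parts $m+2$ times. Apply this to the remainder in (A.2), and to its product with $1-e^{i\theta}$. We get

$$J_k=\frac1{\pi(1-\nu)(k^2-1/4)}+O(Lk^{-3}),\qquad J_k-J_{k+1}=O(k^{-3}+Lk^{-4}).$$

Thus $|J_k-J_{k+1}|\le CJ_k/k$ for $k\ge n_1$.

Comparing coefficients in the factorization gives $\chi_k=J_k/T+\sum_m\chi_m\chi_{k+m}$. Iterating, and using $\chi_k\to0$, we obtain

$$T\chi_k=\sum_{m\ge0}\Bigl(\sum_{n\ge0}\chi^{*n}\Bigr)_mJ_{k+m},$$

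a discrete form of Vigon's identity [13]. The weights are nonnegative and independent of $k$, so the difference estimate passes from $J$ to $\chi$. It implies $\beta_{k-1}\ge\chi_k+\dots+\chi_{2k}\ge ck\chi_k$. ∎

### B.2. Flat punches

Let $e^n$ be the force $f^{I_n}$ for $d=0$ and $P=1$. Let $v^n=\text{const}-G*e^n$, normalized to vanish on $I_n$. By Lemma 2, $e^n>0$ on $I_n$ and $v^n>0$ off $I_n$. Put

$$\eta_n=e^n_n,\qquad\kappa_n=v^n_{n+1}.$$

For $m<n$, apply Lemma 2 to $v^m-v^n$ and to $v^m_{\cdot-(n-m)}-v^n$. This gives

$$v^m\ge v^n,\qquad e^m\ge e^n\text{ on }I_m,\qquad\eta_m\ge\eta_n,\qquad\kappa_m\ge\kappa_n.\tag{B.4}$$

**Lemma 8.** *For $n\ge n_1$ we have $\eta_n\asymp\sqrt{T/n}$, and both $T\kappa_n$ and $\eta_{n-1}$ equal $\eta_n(1+O(1/n))$. Moreover,*

$$e^n_{n-i}=\eta_n\bigl(\beta_i+O(S_i/n)\bigr),\qquad0\le i\le n,\tag{B.5}$$

$$e^{n-1}_{n-i}-e^n_{n-i}=\eta_n\bigl(\chi_i+O(\beta_{i-1}/n)\bigr),\qquad1\le i\le n.\tag{B.6}$$

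*Proof.* By symmetry we may work at the left end, and we translate $I_n$ to $\{0,\dots,2n\}$. Let $(v,e)$ be either $(v^n,e^n)$ or $(v^{n-1}-v^n,\,e^{n-1}-e^n)$. In both cases $v\ge0$ and $v=0$ on $\{1,\dots,2n-1\}$. Also $e=-\Lambda_gv$ vanishes at negative indices. Put

$$\psi_j=T\sum_{k\ge1}\chi_k(v_{j+k}-v_j),\qquad\text{so that}\qquad e_j=\psi_j-\sum_{k\ge1}\chi_k\psi_{j-k}.$$

By the formula for $G$, the differences $v_{j+k}-v_j$ are bounded by a multiple of $\log(1+k)$, uniformly in $j$. They tend to zero as $j\to-\infty$, by the Riemann–Lebesgue lemma. Lemma 7(a) gives $\sum\chi_k\log(1+k)<\infty$, so $\psi_j\to0$ as $j\to-\infty$.

For $j<0$, the value $\psi_j$ is an average of earlier values. Hence $\sup_{i\le j}|\psi_i|$ is independent of $j<0$, and $\psi_j=0$ for $j<0$. In terms of power series,

$$e(z)=(1-\chi(z))\psi(z)=\beta(z)(1-z)\psi(z).\tag{B.7}$$

Let $\Psi_j=T\sum_{k\ge2n}\chi_{k-j}v_k$. Then $\psi_0=e_0$, and $\psi_j=\Psi_j$ for $1\le j\le n$. By Lemma 7(c), $\Psi_{j-1}=\Psi_j(1+O(1/n))$ for $0\le j\le n$. In particular these values are all comparable.

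In the first case $v_0=0$, so $\Psi_0=\psi_0=\eta_n$, and (B.7) gives (B.5). The equation $\psi_{-1}=0$ reads $T\kappa_n=\Psi_{-1}$, which is the claim on $\kappa_n$. Furthermore,

$$1\asymp\sum_{i\le n}e_i=\sum_{m=0}^n\beta_{n-m}\Psi_m\asymp\eta_nS_{n+1},$$

so $\eta_n\asymp\sqrt{T/n}$.

In the second case $\psi_0=-\eta_n$. The sequence $e$ is symmetric about $n$, has sum zero, and satisfies $e_n\ge0$. Therefore

$$0\ge\sum_{i<n}e_i=-\eta_n\beta_{n-1}+\sum_{m=1}^{n-1}\beta_{n-1-m}\Psi_m ,$$

and so $\Psi_1\le C\eta_n/n$. Now (B.7) gives $e_i=\eta_n\chi_i+\Psi_1(\beta_{i-1}+O(S_{i-1}/n))$. Since $R_{i-1}\le Cn$, this is (B.6).

Adding (B.5) and (B.6) for $i=1$, and using $\beta_1+\chi_1=1$, gives the claim on $\eta_{n-1}$. ∎

### B.3. Convex obstacles

We use a discrete version of the classical superposition of flat punches, see for instance [9].

**Lemma 9.** *Assume (H) and $hL\le\varepsilon_0$. The final active set is $I_{n_*}$ with $n_*\asymp1/h$, and $w^{I_n}\ge0$ for $n\ge n_*$. For $n=n_*+\delta$ with $\delta\ge1$, and for $0\le i\le cn$, the force $f^{I_n}_{n-i}$ has the sign of*

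$$R_i\Bigl(1+O\bigl(\sqrt{(L+i)/n}\bigr)\Bigr)-D_n.\tag{B.8}$$

*Here $D_n\ge c(\delta-1)$. If $hL\to0$ and $\delta=O(L)$, then $(1-o(1))(\delta-1)\le D_n\le(1+o(1))\delta$.*

*Proof.* Each $v^m$ is even, vanishes on $I_m$ and is positive at $m+1$. So there is a unique expansion $d-d_0=\sum_{m\ge0}b_mv^m$, and the sum is finite at each node.

Let $\Delta$ be the second difference. The pairing $\langle e^n,\Delta v^m\rangle=-\langle e^n,(\Delta G)*e^m\rangle$ is symmetric in $m$ and $n$. It vanishes for $m>n$ and equals $2\eta_n\kappa_n$ for $m=n$. Hence

$$b_n=\frac{\rho_n}{2\eta_n\kappa_n},\qquad\rho_n=\langle e^n,\Delta d\rangle\asymp h^2 .$$

By Lemma 8, $b_n\asymp h^2n$ for $n\ge n_1$. By (B.4), $0<b_m\le Cb_n$ for $m<n$. So $B_n:=\sum_{m<n}b_m\asymp h^2n^2$ for $n\ge2n_1$. Substitution in the defining equations shows that

$$f^{I_n}=\sum_{m<n}b_me^m-(B_n-P)e^n,\qquad w^{I_n}=\sum_{m>n}b_mv^m+(B_{n+1}-P)v^n.\tag{B.9}$$

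Define $n_*$ by $B_{n_*}<P\le B_{n_*+1}$. Then $w^{I_n}\ge0$ for $n\ge n_*$, and $f^{I_{n_*}}>0$ on $I_{n_*}$. So $I_{n_*}$ is the final active set. For small $\varepsilon_0$ we have $n_*\ge4n_1$ and $n_*\asymp1/h$.

Let $n\ge n_*$ and $1\le k\le n/2$. By (B.4), $\|e^{n-k}-e^n\|_1$ is twice the mass of $e^n$ outside $I_{n-k}$. By (B.5) and Lemma 7, this is at most $C\eta_nS_k\le C\sqrt{(L+k)/n}$. Together with Lemma 8, it follows that

$$\frac{\rho_{n-k}}{\rho_n},\quad\frac{\eta_{n-k}}{\eta_n},\quad\frac{b_{n-k}}{b_n}\quad\text{are all}\quad1+O\bigl(\sqrt{(L+k)/n}\bigr).\tag{B.10}$$

The relative error in (B.5) is $O((L+i)/n)$. Hence

$$\sum_{m<n}b_me^m_{n-i}=\sum_{k=1}^ib_{n-k}e^{n-k}_{n-i}=b_n\eta_nS_i\Bigl(1+O\bigl(\sqrt{(L+i)/n}\bigr)\Bigr).$$

Dividing the first formula in (B.9) by $b_ne^n_{n-i}$ gives (B.8) with $D_n=(B_n-P)/b_n$. Finally,

$$\sum_{n_*<m<n}b_m\le B_n-P\le\sum_{n_*\le m<n}b_m .$$

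The bounds on $D_n$ follow from $b_m\asymp h^2m$ and from (B.10). ∎

## Appendix C. Proofs of Theorems 4 and 5

By Lemma 9 and Theorem 3, all iterates satisfy $w\ge0$, and the sets $\mathscr A^k$ decrease to $I_{n_*}$. Let $n=n_*+\delta$. We say that depth $i$ is *released at excess $\delta$* if $f^{I_n}_{n-i}\le0$. Symmetry and (3) give two rules.

* If $\mathscr A^k\subset I_n$ and the depths $0,\dots,i$ are released, then $\mathscr A^{k+1}\subset I_{n-i-1}$.
* If $\mathscr A^k\supset I_n$ and no depth in $[i,\delta)$ is released, then $\mathscr A^{k+1}\supset I_{n-i}$.

Neither rule requires $\mathscr A^k$ to be an interval.

**Proof of Theorem 4.** Depth $0$ is released for every $\delta\ge1$. By (B.8) and Lemma 7(b), there is a constant $C_2$ such that for $\delta\ge C_2L$ all depths $i\le c\delta$ are released. So after at most $C\log n_0$ iterations the excess is at most $\min(n_0-n_*,C_2L)$.

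The second bound in Lemma 7(b) shows that, for every $\delta\ge1$, all depths $i\le c\min(\delta-1,1/(1-\omega))$ are released. So each iteration reduces the excess by at least $c\min(\delta,1/(1-\omega))$. An excess $\delta$ is therefore removed within

$$C\bigl((1-\omega)\delta+\log n_0\bigr)\tag{C.1}$$

iterations. ∎

**Proof of Theorem 5.** By (4) and (5), $X\to\infty$. Put $Y=L/(1+q)$. Since $\log(1/\omega)\ge1-\omega$ and $X\le L$, we have

$$Y\ge\frac X{1+\log X}\to\infty .$$

Let $i_0=\lceil L/\sqrt Y\rceil$. Then $i_0=o(L)$ and $1+q=o(i_0)$. For $\omega>0$ we have $\omega^q=1/X$. Lemma 7(d) therefore gives

$$R_i\le(1+o(1))LX^{-\varepsilon}\qquad\text{for }0\le i\le(1-\varepsilon)q,\tag{C.2}$$

$$R_i=(1+o(1))c_*L\qquad\text{for }(1+\varepsilon)q<i\le i_0.\tag{C.3}$$

These also hold for $\omega=0$. For $i,\delta=O(L)$ the relative error in (B.8) is $o(1)$, because $L/n_*\asymp hL\to0$.

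*Lower bound.* Put $i_1=1+\lfloor(1+\varepsilon)q\rfloor$ and let $\delta\le(1-\varepsilon/2)c_*L$. By (C.3), the monotonicity of $R_i$ and Lemma 9, no depth in $[i_1,\delta)$ is released. Start the second rule at $\delta_0=\lfloor(1-\varepsilon/2)c_*L\rfloor$. It gives

$$\mathscr A^k\supset I_{n_*+\delta_0-(k-1)i_1}$$

as long as $(k-1)i_1<\delta_0$. Hence $N\ge\delta_0/i_1$, which implies the lower bound.

*Upper bound.* We follow the excess through four phases.

1. As in the proof of Theorem 4, it falls to $C_2L$ within $C\log n_0$ iterations.
2. While $\delta\ge(1+\varepsilon/2)c_*L$, all depths up to $i_0$ are released, by (C.3) and monotonicity. This phase takes $O(L/i_0)=o(Y)$ iterations.
3. While $\delta\ge1+2LX^{-\varepsilon}$, all depths up to $(1-\varepsilon)q$ are released, by (C.2). This phase takes at most $1+(1+\varepsilon/2)c_*L/(1+\lfloor(1-\varepsilon)q\rfloor)$ iterations.
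4. By (C.1), the remaining excess is removed within $C(X^{1-\varepsilon}+\log n_0)=o(Y)+C\log n_0$ iterations.

Since $Y\le L/(1+\lfloor(1-\varepsilon)q\rfloor)$, the sum of these counts satisfies the upper bound. ∎

## Appendix D. Proof of Theorem 6

**The number $n_*(\gamma)$ does not increase with $\gamma$.** Let $f'$ and $f$ be the solutions for $g'<g$, with penetrations $z'=u'-d$ and $z=u-d$. Suppose $f\neq f'$. Then $A=\{f<f'\}$ is nonempty, and on $A$ we have $z'=f'/g'>f/g\ge z$. Since $z'-z=\bar G*(f-f')+\text{const}$, Lemma 2 gives $z'>z$ everywhere. Where $f>0$ we have $z\ge0$, and hence $f'>0$.

**The distance to the limit.** We claim that, for $gL\ge1$,

$$n_*(\gamma)-n_*(\infty)\le\frac{C\log(1/h)}{1-\omega}.\tag{D.1}$$

Let $n=n_*(\gamma)>n_*(\infty)$, and let $f$ be the solution for $\gamma$. On $I_n$, the sequence $\bar G*(f-\bar f^{I_n})+f/g$ is constant.

We pair this sequence with $\phi=\bar e^{n-1}-\bar e^n$, which has sum zero. Up to a constant, $\bar G*\phi=\bar v^n-\bar v^{n-1}$. This vanishes on $I_{n-1}$ and equals $-\bar\kappa_{n-1}$ at $\pm n$. Using $f_n>0$, (B.4) and (B.9), we get

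$$\frac{\langle\phi,f\rangle}g=2\bar\kappa_{n-1}\bigl(f_n-\bar f^{I_n}_n\bigr)\ge\bar\rho_n\bar D_n\ge ch^2\bigl(n-n_*(\infty)-1\bigr).\tag{D.2}$$

On the other hand, (B.6) and $\bar T\asymp L$ give

$$\langle\phi,f\rangle\le C\sqrt{L/n}\,\sum_{i=1}^na_if_{n-i},\qquad a_i=\bar\chi_i+\bar\beta_{i-1}/n .$$

For $i\le n/2$, (B.9) and (B.5) give

$$f_{n-i}\le\sum_{m\le n}b_me^m_{n-i}\le Ch^2\sqrt{nT}\,S_{i+1}.$$

We split the sum over $i$ and apply Lemma 7.

* The term $i=1$ contributes at most $Ch^2\sqrt{LT}\le Ch^2X$.
* For $2\le i<n_1$ we have $\sum a_i\le C\bar\beta_1\le C/L$ and $\sqrt TS_{i+1}\le C\sqrt L$. These terms contribute at most $Ch^2$.
* For $n_1\le i\le n/2$ we have $a_i\le CL^{-1/2}i^{-3/2}$ and $\sqrt TS_{i+1}\le C\sqrt i$. These terms contribute at most $Ch^2\log n$.
* For $i>n/2$, the same bound on $a_i$ and $\sum f_j=P$ give at most $CP/n^2\le Ch^2$.

With (D.2), this yields $n-n_*(\infty)\le1+C(X+\log n)/g$. Since $X\ge c$ and $X/g=\omega/(1-\omega)$, claim (D.1) follows.

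**Conclusion.** By the two preceding steps, the warm start has an excess between $0$ and $C\log(1/h)/(1-\omega')$. Since $\omega\le\omega'$, Theorem 4 gives

$$N\le C\,\frac{1-\omega}{1-\omega'}\,\log(1/h).$$

The equation defining $\omega$ shows that

$$\frac{1-\omega}{1-\omega'}\le\sqrt{g/g'},\qquad\frac1{1-\omega'}\le1+\sqrt{L/g'}.$$

This proves the first assertion.

In Step 1 of (PF) we have $X\le1$ by (4), so Theorem 4 bounds its cost by $C\log n_0$. Steps 2 and 3 consist of at most $C\log(1+L)$ runs. By the first assertion, each costs at most $C\log(1/h)$ solves. ∎
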